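# A Scaling Limit and Cutoff for Memory Retrieval in the Hopfield Model at Extensive Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of a Hopfield network with $N$ neurons and $\alpha N$ random patterns, at any inverse temperature $\beta>1$ and for small $\alpha>0$. The initial configuration is arbitrary within a basin of one stored pattern. It is proved that the last stage of retrieval is described, in total variation and for all $N$ spins, by a single Ornstein–Uhlenbeck variable. Its relaxation rate $\lambda$ is separated from all faster rates and is computed to order $\sqrt\alpha$. As a consequence, retrieval has a cutoff at time $(1+o(1))\ln N/(2\lambda)$, with a bounded window and an explicit profile. The fluctuations of the overlap with the pattern are asymptotically Gaussian but, in contrast to the case of finitely many patterns, not Markovian.

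## 1. Introduction and Results

We consider $N$ Ising spins that store $p=\lfloor\alpha N\rfloor$ patterns $\xi^1,\dots,\xi^p$, drawn independently and uniformly from $\mathcal S_N\equiv\{1,-1\}^N$. The couplings, local fields and Gibbs distribution are

$$J_{ij}\equiv\frac{1-\delta_{ij}}N\sum_{k=1}^p\xi^k_i\xi^k_j,\qquad h_i\equiv(JS)_i,\qquad \omega(S)\propto e^{\beta\langle S,JS\rangle/2}.\tag{1.1}$$

Let $T_if(S)$ be the value of $f$ after spin $i$ has been flipped. The Glauber dynamics is the Markov process $S(t)$ with semigroup $P_t=e^{tL}$, where

$$Lf\equiv\sum_i w_i\,(T_if-f),\qquad w_i\equiv\tfrac12\big(1-S_i\tanh\beta h_i\big).\tag{1.2}$$

One unit of time corresponds to about $N$ single spin updates. The mean fields of the model are the overlaps

$$m_k(S)\equiv N^{-1}\langle\xi^k,S\rangle,\qquad m\equiv(m_1,\dots,m_p),\qquad m_\perp\equiv(0,m_2,\dots,m_p).\tag{1.3}$$

Fix $\beta>1$, let $m_*$ be the positive solution of $m_*=\tanh\beta m_*$, and define

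$$\chi\equiv\beta(1-m_*^2),\qquad\lambda_0\equiv1-\chi,\qquad\theta\equiv2\beta m_*^2/\lambda_0-1.\tag{1.4}$$

We have $0<\lambda_0<1$. We also have $\theta>2$, since this is equivalent to $\beta=\sum_n m_*^{2n}/(2n+1)>\sum_n m_*^{2n}/3^n$.

For fixed $p$, Koch [1] proved that the mean field dynamics near a stored pattern converges in total variation to the semigroup of finitely many harmonic oscillators. The lowest frequency is $\lambda_0$, with multiplicity $p$; see also [2]. His proof uses a Markov chain of $2^p$ block variables, which gives no reduction when $p$ is proportional to $N$. In that regime the equilibrium states have been studied extensively [3–5]. Our aim is to find the dynamical scaling limit.

Fix $0<q<\frac12\min(m_*,1-m_*)$. For a small constant $\rho>0$, define the set of *cues* and the *retrieval state* by

$$\mathcal C\equiv\{S:\ m_1\ge q,\ |m_\perp|\le\rho\},\qquad\mu\equiv\omega(\,\cdot\,|\,\mathcal C).\tag{1.5}$$

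For small $\alpha$, with high probability, $\mathcal C$ contains a Hamming ball of radius proportional to $N$ around $\xi^1$. It also contains typical random corruptions of $\xi^1$ with any error rate below $(1-q)/2$.

The slow variable is the normalized prediction of the overlap at the later time $s_0\equiv\gamma\ln N$, where $\gamma>0$ is a small constant:

$$Y\equiv\sqrt N\big(m_1-\mu(m_1)\big),\quad Y_t\equiv P_tY,\quad\Phi\equiv\frac{Y_{s_0}}{\mu(Y_{s_0}^2)^{1/2}},\quad\mu_x\equiv\frac{e^{x\Phi}\mu}{\mu(e^{x\Phi})}.\tag{1.6}$$

**Theorem 1.1.** *There are positive constants $\rho,\gamma,c,\alpha_0$, depending only on $\beta$ and $q$, with the following property. Let $0<\alpha<\alpha_0$ and $\Delta\equiv c\sqrt\alpha$. On a set of patterns whose probability tends to one as $N\to\infty$, there exist a number*

$$\lambda=\lambda_0-\frac{\chi\,\theta^2}{\sqrt{\theta^2-1}}\,\sqrt\alpha+\mathcal O(\alpha^{3/4})\tag{1.7}$$

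*and real numbers $x_S$, such that the following holds with $x\equiv x_Se^{-\lambda t}$, uniformly for*

$$S\in\mathcal C,\qquad t_N\equiv\frac{\ln N}{2\lambda+\Delta}\le t\le e^{\alpha N/2}.\tag{1.8}$$

(a) $\|P_t(S,\cdot)-\mu_x\|_{TV}\to0$, *as long as $x$ stays bounded.*

(b) $\|P_t(S,\cdot)-\mu\|_{TV}-\operatorname{erf}\big(|x|/\sqrt8\big)\to0$.

(c) $|x_S|\le N^{1/2+o(1)}$. *If $\pm(m_1(S)-m_*)\ge q$, then $x_S=\pm N^{1/2+o(1)}$.*

In particular, the distance from the retrieval state falls from $1$ to $0$ in a bounded window around the time $\lambda^{-1}\ln|x_S|=(1+o(1))\ln N/(2\lambda)$. This applies to the pattern itself, to every cue with $|m_1-m_*|\ge q$, and to the worst cue. By (a), during this window the network retains only one real number from its initial configuration.

The next result explains the role of $\Phi$ and $\lambda$. Define $K(t)\equiv\mu(YY_t)$.

**Proposition 1.2.** *In the setting of Theorem 1.1, let $S(0)$ have distribution $\mu$.*

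(a) *The finite dimensional distributions of $\big(Y(S(t)),\Phi(S(t))\big)$ are asymptotically centered Gaussian, and $\Phi(S(t))$ has covariance $e^{-\lambda|t-t'|}+o(1)$.*

(b) *If $|f|\le1$ and $\mu(f)=\mu(f\Phi)=0$, then $\mu(fP_tf)\le e^{-(\lambda+\Delta)t}\mu(f^2)+o(1)$ for fixed $t$, uniformly in $f$.*

(c) *For $0\le t\le\ln^2N$,*

$$K(t)=K(0)\,e^{-\lambda t}\big[\kappa+\mathcal O(\alpha^{-1/2}e^{-\Delta t})\big],\qquad\kappa=\frac{\theta^2-2}{2\theta^2-2}+\mathcal O(\alpha^{1/8}).\tag{1.9}$$

Thus $\Phi$ is asymptotically an Ornstein–Uhlenbeck process, and it is an isolated slowest mode. Since $0<\kappa<1$, no limit of $K$ is a pure exponential. Hence no limit of the overlap process is Markovian.

**Remarks.**

1) The $p$ equal frequencies of [1] are replaced, approximately, by the eigenvalues of the random matrix (2.4). Its bulk begins near $\lambda_0-2\chi\sqrt\alpha$. The retrieval state is displaced from the pattern by the same disorder that enters this matrix, and this multiplies one row and one column of its random part by $-\theta$. An eigenvalue leaves the bulk because $\theta^2>2$, as in other finite rank perturbations [6].

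2) Some corrupted cues equilibrate faster than the pattern itself, by a constant factor. Flip the entries of $\xi^1$ in order, until $m_1$ reaches $q$. With high probability all these configurations are cues. By Theorem 1.1 and its proof, $Y_{t_N}$ changes sign along this sequence, and by (2.16) it moves in steps $o(1)$. One of these cues is therefore equilibrated at time $t_N$. This is a strong Mpemba effect in the sense of [7].

3) Cutoff within a phase is known for the Curie–Weiss model [8] and for chains with finitely many mean fields; see [9] and the references there. A limit profile for the Curie–Weiss model at high temperature is given in [10]. For couplings of both signs, Paliy and Sohn [11] prove mixing within a phase in $\mathcal O(N\ln N)$ updates, under spectral and drift conditions. Cutoff for the Sherrington–Kirkpatrick model at high temperature is proved in [12]. We know of no earlier cutoff theorem or total variation scaling limit for retrieval at extensive load.

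4) Our gradient estimates follow the method of Bakry and Émery [13], whose relevance to cutoff is developed in [14]. Lemma 2.1 is close to the convexity estimates of Bovier and Gayrard [4]. We also use invariant cones, as in hyperbolic dynamics, and the cavity idea of removing one neuron.

5) The constant $\alpha_0$ is small and not explicit. The rate $\lambda$ may depend on $N$ and on the patterns, within the error in (1.7). We do not prove that it converges as $N\to\infty$.

## 2. Proofs

Multiplying $S_i$ and $\xi_i^k$ by $\xi^1_i$, we may assume that $\xi^1=(1,\dots,1)$. In formulas, $\alpha$ stands for $p/N$. Let $\xi_i\equiv(\xi_i^1,\dots,\xi_i^p)$, let $X$ be the matrix with rows $\xi_i/\sqrt N$, and let $\Pi$ be the orthogonal projection onto its range. Then $J=XX^*-\alpha$ and $h_i=\langle\xi_i,m\rangle-\alpha S_i$. We write

$$Z\equiv X^*S=\sqrt N\,m,\qquad a\equiv X^*Xe_1-e_1,\qquad\tau(h)\equiv\tanh\beta h,\qquad\tau_i\equiv\tau(h_i),$$

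$$\varepsilon\equiv\big(\alpha\ln(1/\alpha)\big)^{1/2},\qquad\vartheta\equiv\alpha^{3/4},\qquad\delta\equiv N^{-1/2}\ln N.\tag{2.1}$$

Note that $a\perp e_1$ and $\varepsilon^2\ll\vartheta\ll\sqrt\alpha\ll\varepsilon$. The constants $C,c$, and those in $\mathcal O$, depend only on $\beta$ and $q$, unless they carry an index $\alpha$. We always take $\alpha$ small, and then $N$ large. Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$, the operator norm by $\|\cdot\|$, and $\ell^r$ or Schatten norms by $\|\cdot\|_r$.

A term is *negligible* if it is at most $e^{-c_\alpha N}$, times the appropriate power of $\max|f|$ in a relation that is homogeneous in $f$. Such terms will be omitted. This is harmless, since no estimate containing them is iterated more than $\ln^2N$ times, and each iteration multiplies them by at most a power of $N$.

We begin with the disorder. We use the theorems of Marchenko–Pastur and Bai–Yin [15]: in probability, the extreme eigenvalues of $X^*X$ converge to $(1\pm\sqrt\alpha)^2$, and its empirical eigenvalue distribution converges to the density

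$$(2\pi\alpha x)^{-1}\big[4\alpha-(x-1-\alpha)^2\big]_+^{1/2}.\tag{2.2}$$

**Lemma 2.1.** *With probability tending to one, $\|X^*X-\mathrm I\|\le3\sqrt\alpha$, $\sum_jJ_{ij}^2\le2\alpha$ and $|J_{ij}|\le\delta$. Moreover, for $F=\tau'$ and $F=(\tau'-\chi)^2$, and for all $|m|\le2$,*

$$Q_F(m)\equiv\frac1N\sum_iF(\langle\xi_i,m\rangle)\,\xi_i\xi_i^*=F(m_1)X^*X+F'(m_1)(e_1m_\perp^*+m_\perp e_1^*)+\mathcal O(|m_\perp|^2+\varepsilon^2)\tag{2.3}$$

*in operator norm.*

**Proof.** The first three bounds follow from the Bai–Yin theorem and Hoeffding's inequality. Fix $m$ and a unit vector $b$, and let $u_i\equiv[F(\langle\xi_i,m\rangle)-F(m_1)]\langle\xi_i,b\rangle^2$. These variables are independent and bounded in modulus by $C\min(1,|\langle\xi_i,m_\perp\rangle|)\langle\xi_i,b\rangle^2$. Khinchin's inequality and Taylor's formula give

$$\mathbb E|u_i|^n\le n!\,C^n|m_\perp|^2\quad(n\ge2),\qquad\mathbb Eu_i=2F'(m_1)b_1\langle b,m_\perp\rangle+\mathcal O(|m_\perp|^2).$$

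By Bernstein's inequality, for any $C_1\ge1$, their average is within $CC_1(\varepsilon|m_\perp|+\varepsilon^2)$ of its mean, except with probability $2e^{-C_1\varepsilon^2N}$. A $\frac14$-net of vectors $b$ and an $\alpha^2$-net of vectors $m$ have together at most $e^{C\varepsilon^2N}$ pairs. This proves (2.3) on the net.

Since $\mathbb E\exp(\langle\xi_i,b\rangle^2/8)\le C$, a similar union bound gives $\|N^{-1}\sum_{i\in I}\xi_i\xi_i^*\|\le C\varepsilon^2$ for all sets $I$ of at most $p$ indices. If $|m-m'|\le\alpha^2$, then $|\langle\xi_i,m-m'\rangle|>2\alpha$ for at most $\alpha^2N\le p$ indices. Hence $\|Q_F(m)-Q_F(m')\|\le C\varepsilon^2$, which extends (2.3) to all $m$. ■

The linearized dynamics will be given by the matrix

$$B\equiv\mathrm I-\chi X^*X+\chi(1+\theta)(e_1a^*+ae_1^*)=\lambda_0+\mathcal O(\sqrt\alpha).\tag{2.4}$$

**Lemma 2.2.** *With probability tending to one, the smallest eigenvalue $\lambda_1$ of $B$, and its unit eigenvector $v$ with $v_1>0$, satisfy*

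$$\lambda_1=\lambda_0-\frac{\chi\theta^2\sqrt\alpha}{\sqrt{\theta^2-1}}+\mathcal O(\alpha),\qquad v_1^2=\frac{\theta^2-2}{2\theta^2-2}+\mathcal O(\sqrt\alpha)>\frac14.$$

*All other eigenvalues exceed $\lambda_1+3\Delta$, where $\Delta\equiv c\sqrt\alpha$.*

**Proof.** Let $X_\perp$ be $X$ without its first column, and let $W\equiv(X_\perp^*X_\perp-\mathrm I)/\sqrt\alpha$. Then

$$\frac{\lambda_0-B}{\chi\sqrt\alpha}=\begin{pmatrix}0&-\theta a^*/\sqrt\alpha\\-\theta a/\sqrt\alpha&W\end{pmatrix}.$$

A number $x$ above the spectrum of $W$ is an eigenvalue of this matrix exactly when $x=\theta^2g_N(x)$, where $g_N(x)\equiv\alpha^{-1}\langle a,(x-W)^{-1}a\rangle$. In that case $v_1^{-2}=1-\theta^2g_N'(x)$.

In the original variables, $a=X_\perp^*\xi^1/\sqrt N$, with $\xi^1$ independent of $X_\perp$. For $x>2+2\sqrt\alpha$, the conditional variance of $g_N(x)$ given $X_\perp$ tends to zero, and its conditional mean is $p^{-1}\mathrm{tr}[(1+\sqrt\alpha W)(x-W)^{-1}]$. By (2.2), $g_N(x)\to g(x-\sqrt\alpha)$, where $g(x)\equiv\frac12(x-\sqrt{x^2-4})$. The derivatives converge as well, by convexity.

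The equation $x=\theta^2g(x)$ has the simple root $\theta^2/\sqrt{\theta^2-1}>2$, at which $g'=-1/(\theta^2-2)$. By interlacing, all other eigenvalues are at most $2+2\sqrt\alpha$. ■

From now on the patterns satisfy these two lemmas. We have $Lm=-m+N^{-1}\sum_i\xi_i\tau(\langle\xi_i,m\rangle)+\mathcal O(\alpha)$. Integrating $Q_{\tau'}$ along the segment from $m_1e_1$ to $m$ yields

$$\begin{aligned}Lm&=-m+\tau(m_1)(e_1+a)+\tau'(m_1)m_\perp+\mathcal O(|m_\perp|^2+\varepsilon^2)\\&=-\lambda_0(m-\bar m)+\mathcal O(d^2+\varepsilon^2),\end{aligned}\tag{2.5}$$

where $d\equiv|m-m_*e_1|$ and $\bar m\equiv m_*e_1+m_*a/\lambda_0$.

**Lemma 2.3.** *Let $\varphi$ solve $\dot\varphi=\tau(\varphi)-\varphi$ with $\varphi(0)=m_1(S(0))$. There is a constant $r_0>0$ such that, outside a negligible event, for all $0\le u\le t\le e^{\alpha N/2}$,*

$$|m(S(t))-\varphi(t)e_1|\le Ce^{Ct}\big(|m_\perp(S(0))|+\sqrt\alpha\big),\tag{2.6}$$

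$$d(S(t))\le e^{-2\lambda_0(t-u)/3}d(S(u))+C\sqrt\alpha\qquad\text{if }d(S(u))\le r_0.\tag{2.7}$$

**Proof.** The martingale parts $M_i$ of the spins have no common jumps, and $|M_i|\le4$ on $[0,1]$. Therefore $\mathbb Ee^{\langle x,M(1)\rangle}\le e^{C|x|^2}$: use the exponential supermartingale for the coordinates with $|x_i|\le1$, and $x_iM_i\le4x_i^2$ for the others. Doob's inequality and a net in $\mathbb R^p$ give $\sup_{t\le1}|X^*M(t)|\le C\sqrt p$, except with probability $e^{-p}$.

Thus, outside a negligible event, the martingale part of $m$ varies by at most $C\sqrt\alpha$ on every unit time interval under consideration. Subtract this increment and apply Gronwall's inequality on each interval. The first line of (2.5) gives (2.6), and the second gives (2.7). ■

Let $\mathcal C'\equiv\{m_1\ge q/2,\ |m_\perp|\le2\rho\}$. Since $\varphi(t)\to m_*$, it follows for small $\rho$ that

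$$d(S(t))\le Ce^{-2\lambda_0t/3}+C\sqrt\alpha\qquad\text{if }S(0)\in\mathcal C'.\tag{2.8}$$

The stationarity of $\omega$ implies $\mu P_t\le\mu$ on $\mathcal C$. Taking $t=N$, we see that $\mu$ is carried by $\{d\le C\sqrt\alpha\}$, up to a negligible set. By (2.7), $\mu$ is then invariant and reversible for times up to $e^{\alpha N/2}$, up to negligible terms. In particular, (2.5) gives $\mu(m)=\bar m+\mathcal O(\varepsilon^2)$.

Next we estimate derivatives. Define $\partial_jf\equiv\frac12S_j(f-T_jf)$, and write $\partial_I$ and $T_I$ for products over a set $I$. Let $\nabla^nf$ be the tensor of $n$-th derivatives; its entries with a repeated index vanish. Let $A_{ij}\equiv\partial_j\tau_i$.

**Lemma 2.4.** *At every configuration,*

$$A=\operatorname{diag}\big(\tau'(\langle\xi_i,m\rangle)\big)XX^*+\mathcal O(\alpha)=\chi\Pi+\mathcal O(d+\varepsilon).\tag{2.9}$$

*Furthermore, $|\partial_j\partial_k\tau_i|\le C|J_{ij}J_{ik}|$ and $\|\partial_kA\|\le C\delta$. For $x\in\mathbb R^N$, $n=2,3$ and $r\ge2$,*

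$$\Big|\sum_ix_i\nabla^n\tau_i\Big|\le C\sqrt\alpha\,|x|,\qquad\Big\|\sum_ix_i\nabla^2\tau_i\Big\|_r\le C\|x\|_r.\tag{2.10}$$

**Proof.** By Schur's test, a matrix with entries $\mathcal O(J_{ij}^2)$ has norm $\mathcal O(\alpha)$. Since $A_{ij}=\tau'(h_i)J_{ij}+\mathcal O(J_{ij}^2)$, this gives the first equality in (2.9). For the second, take $F=(\tau'-\chi)^2$ in (2.3), which gives $\|(\operatorname{diag}\tau'-\chi)X\|^2=\|Q_F\|\le C(d^2+\varepsilon^2)$.

Write $\tau'(h)=\int du\,\phi(u)e^{\mathrm iuh}$, with $\phi$ rapidly decreasing. For nonempty $I$,

$$\partial_I\tau_i=\int du\,\frac{\phi(u)}{\mathrm iu}e^{\mathrm iuh_i}\prod_{j\in I}D_{ij},\qquad D_{ij}\equiv\tfrac12S_j\big(1-e^{-2\mathrm iuS_jJ_{ij}}\big).\tag{2.11}$$

Here $|D_{ij}|\le|uJ_{ij}|$, and Schur's test gives $\|D\|\le C(|u|+u^2)$. The bounds on $\partial_j\partial_k\tau_i$ and $\partial_kA$ follow. For the first bound in (2.10), use $\|D\|$ in one tensor index and $\sum_j|D_{ij}|^2\le2\alpha u^2$ in the others. For the second, the integrand is a multiple of the off-diagonal part of $D^T\operatorname{diag}(x_ie^{\mathrm iuh_i})D$. Removing the diagonal at most doubles a Schatten norm. ■

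Since $\tau'(h_i)=4\beta w_i(1-w_i)$ and $\ln\tau'$ is Lipschitz, we also have

$$|T_I\tau_i-\tau_i|\le Cw_i\sum_{j\in I}|J_{ij}|,\qquad|I|\le3.\tag{2.12}$$

**Lemma 2.5.** *If $f_t=P_tf$ and $0\le n\le3$, then*

$$\begin{aligned}(\partial_t-L)|\nabla^nf_t|^2\le{}&-2\sum_iw_i|\partial_i\nabla^nf_t|^2-\big[2n\lambda_0-C(d+\varepsilon)\big]|\nabla^nf_t|^2\\&+C\varepsilon|\nabla^nf_t|\sum_{0<k<n}|\nabla^kf_t|.\end{aligned}\tag{2.13}$$

**Proof.** We have $L=\sum_i(\tau_i-S_i)\partial_i$ and $\partial_j(fg)=(\partial_jf)g+(T_jf)\partial_jg$. Hence, for $|I|=n$,

$$(\partial_t-L)\partial_If_t=\sum_i(T_I\tau_i-\tau_i)\partial_i\partial_If_t-n\,\partial_If_t+\sum_{\emptyset\ne I'\subset I}\sum_i(T_{I\setminus I'}\partial_{I'}\tau_i)\,\partial_i\partial_{I\setminus I'}f_t.\tag{2.14}$$

Now use $L(g^2)=2gLg+2\Gamma(g)$, where $\Gamma(g)\equiv2\sum_iw_i(\partial_ig)^2$, with $g=\partial_If_t$. By (2.12), the first sum in (2.14) contributes at most $\Gamma(g)+C\alpha g^2$. After summation over the indices, the terms with $|I'|=1$ contribute at most $2n(\|A\|+C\delta)|\nabla^nf_t|^2$. The remaining terms are bounded by (2.10). The claim follows from (2.9). ■

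For a measure $\nu$ write $\nu_t\equiv\nu P_t$. Inequalities such as (2.13) are integrated by using $\frac d{du}\nu_{t-u}(F_u)=\nu_{t-u}((\partial_u-L)F_u)$. Since $d\le3$, we obtain at every configuration

$$|\nabla^nY_t|\le Ce^{Ct},\qquad1\le n\le3.\tag{2.15}$$

Define $\|f\|_\nu^2\equiv\nu(|\nabla f|^2+|\nabla^2f|^2)$. If $\nu$ is a probability measure carried by $\mathcal C'$, then (2.8) and (2.13) give

$$\|P_{t-u}f\|_{\nu_u}\le Ce^{-(\lambda_0-C\varepsilon)(t-u)}\|f\|_{\nu_t},\qquad0\le u\le t\le N.\tag{2.16}$$

The same bound holds with the second derivatives omitted on both sides.

Let $R^S_r$ be the Markov kernel that overwrites each spin $i$ by $S_i$, independently with probability $r$. If $S'$ has law $\nu$ and $S''$ is the result, then

$$\frac{d^n}{dr^n}\,\nu R_r^S(f)=\mathbb E\big\langle(S-S')^{\otimes n},\nabla^nf(S'')\big\rangle,\qquad\partial_iR_r^Sf=(1-r)R_r^S\partial_if.\tag{2.17}$$

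By Hoeffding's inequality and a net, $m(S'')$ is within $C\sqrt\alpha$ of $(1-r)m(S')+rm(S)$, outside a negligible event. Thus $\mu R^S_r$ is carried by $\mathcal C'$ when $S\in\mathcal C$. Integrating over $r$ and using (2.16), we get

$$\|P_t(S,\cdot)-\mu\|_{TV}\le CNe^{-\lambda_0t/2},\qquad S\in\mathcal C,\quad t\le N.\tag{2.18}$$

We will need the Poincaré inequality

$$\operatorname{Var}_\nu f\le C\nu(|\nabla f|^2).\tag{2.19}$$

In the identity $\operatorname{Var}_{\nu_t}f=\operatorname{Var}_\nu(P_tf)+2\int_0^tdu\,\nu_u(\Gamma(P_{t-u}f))$, the last term is at most $C\nu_t(|\nabla f|^2)$, by (2.16). Taking $\nu=\mu$ and $t=N$, and using (2.18), proves (2.19) for $\mu$. The identity also shows that (2.19) passes from a measure $\nu$ on $\mathcal C'$ to $\nu_t$. It passes to $\nu R_r^S$ by (2.17) and the Poincaré inequality for product measures.

Everything so far remains true if $y/(\beta\sqrt N)$ is added to all the fields $h_i$, where $|y|\le N^{1/4}$. This replaces $\mu$ by $\mu^y\propto e^{yY}\mu$, which therefore also satisfies (2.19). In particular, $\mu(e^{yY})\le e^{Cy^2}$.

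If $\nu$ satisfies (2.19), and $|\nabla f|\le b$ outside a set of measure $\eta$, then

$$\nu\big(|f-\operatorname{median}f|>ub\big)\le Ce^{-cu}+CN\eta.\tag{2.20}$$

This is the argument of Gromov and Milman [16]. For $x$ above the median, apply (2.19) to the function of $f$ that rises linearly from $0$ to $1$ on $[x,x+C_1b]$. This gives $\nu(f\ge x+C_1b)\le CC_1^{-2}\nu(f\ge x-2b)+CN\eta$, which can be iterated.

We call a probability measure $\nu$ *admissible* if it is carried by $\{d\le C\sqrt\alpha\}$, satisfies (2.19), and has $|\nu(m)-\bar m|\le C\vartheta$. The measures $\mu^y$ are admissible. By (2.5) and (2.7), admissibility is preserved by $P_t$ for $t\le N$. It is also preserved by

$$R_k\equiv R^{\pm\xi^1}_{|k|/\sqrt N},\qquad\pm=\operatorname{sign}k,$$

for $|k|\le C\vartheta\sqrt N$. Each measure below results from a bounded number of these operations, so one constant $C$ serves for all.

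A signed measure $\zeta$ of total mass zero has *size* at most $\ell$ at $\nu$ if $|\zeta(f)|\le\ell\|f\|_\nu$ for all $f$. A negligible term is allowed next to $\|f\|_\nu$. A path $\nu^r$ has *length* at most $\int\ell(r)\,dr$ if its velocity has size at most $\ell(r)$ at $\nu^r$. Define

$$\lambda'\equiv\lambda_1+2\Delta,\qquad t_\alpha\equiv\alpha^{-5/8},\qquad t_1\equiv\ln^2N,\qquad V\equiv\langle v,Z\rangle.$$

The following lemma shows that there is only one slow direction in the space of measures.

**Lemma 2.6.** *Let $\zeta$ have size at most $1$ at an admissible measure $\nu$, and let $t_\alpha\le t\le t_1$.*

(a) *If $|\zeta(V)|\ge\alpha^{1/8}$, then $\zeta_t(Y)=v_1\zeta(V)\,e^{-\lambda_1t+\mathcal O(\vartheta t)}$. For $t_\alpha\le u\le t$, the size of $\zeta_u$ at $\nu_u$ is then at most $C|\zeta_t(Y)|\,e^{(\lambda_1+C\vartheta)(t-u)}$.*

(b) *If $\zeta_t(Y)=0$, then for $0\le u\le t$ the size of $\zeta_u$ at $\nu_u$ is at most $Ce^{-\lambda'u}$.*

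**Proof.** We split a function into a linear function of $Z$ and a remainder. Define

$$b_u(f)\equiv(X^*X)^{-1}X^*\nu_u(\nabla f),\qquad[f]_u\equiv\nu_u\big(|(\mathrm I-\Pi)\nabla f|^2\big)^{1/2}+\nu_u\big(|\nabla^2f|^2\big)^{1/2}.$$

Applying (2.19) to the components of $\nabla f$ gives $\|f-\langle b_u(f),Z\rangle\|_{\nu_u}\le C[f]_u$.

Let $0\le s\le2$, and suppose that $b_{u+s}(f)=0$ and $[f]_{u+s}\le1$. By (2.14), (2.9) and (2.12), on $\{d\le C\sqrt\alpha\}$ we have

$$(\partial_s-L)\nabla f_s=-(\mathrm I-\chi\Pi)\nabla f_s+\mathcal O\big(\varepsilon|\nabla f_s|+\varepsilon|\nabla^2f_s|\big).$$

By Duhamel's formula and (2.16), $\nabla P_sf$ differs from $e^{-s(\mathrm I-\chi\Pi)}P_s\nabla f$ by $\mathcal O(\varepsilon)$ in $L^2(\nu_u)$. Together with (2.13) for $n=2$, this gives

$$|b_u(P_sf)|\le C\varepsilon,\qquad[P_sf]_u\le e^{-\lambda_2s}+C\varepsilon,\qquad\lambda_2\equiv\min(1,2\lambda_0)>\lambda_0.\tag{2.21}$$

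Divide $[0,t]$ into steps of equal length $s\in[1,2]$, and let $z_n\equiv\zeta_{ns}(Z)$. By induction, (2.21) implies that for all $f$,

$$|\zeta_{ns}(f)-\langle b_{ns}(f),z_n\rangle|\le E_n[f]_{ns},\qquad E_0\equiv C,\quad E_{n+1}\equiv(e^{-\lambda_2s}+C\varepsilon)E_n+C\varepsilon|z_n|.\tag{2.22}$$

Between the times $ns$ and $(n+1)s$, the corresponding bound holds with $CE_n+C\varepsilon|z_n|$.

We apply this to $f=L\langle b,Z\rangle$, with $|b|=1$. By Lemma 2.4,

$$\nabla f=(A^*-\mathrm I)Xb=X(Q_{\tau'}(m)-\mathrm I)b+\mathcal O(\alpha),\qquad[f]_u\le C\sqrt\alpha.$$

On $\{d\le C\sqrt\alpha\}$, the right side of (2.3) is affine in $m$ up to $\mathcal O(\varepsilon^2)$. Since $\nu_u(m)=\bar m+\mathcal O(\vartheta)$ and $\tau''(m_*)m_*/\lambda_0=-\chi(1+\theta)$, we get $b_u(f)=-Bb+\mathcal O(\vartheta)$. Integrating $\frac d{du}\zeta_u(Z)=\zeta_u(LZ)$ over one step gives

$$|z_{n+1}-e^{-sB}z_n|\le C\vartheta|z_n|+C\varepsilon E_n.\tag{2.23}$$

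Let $\lambda_3\equiv(\lambda_0+\lambda_2)/2$, and let $C_1$ be a large constant. By (2.22) and (2.23), the condition $E_n\le C_1\varepsilon|z_n|$ persists once it holds. Until then, $E_{n+1}\le e^{-\lambda_3s}E_n$. Thus $E_n\le Ce^{-\lambda_3ns}+C_1\varepsilon|z_n|$ for all $n$, and so

$$z_{n+1}-e^{-sB}z_n=\eta_n+\mathcal O(\vartheta|z_n|),\qquad|\eta_n|\le C\varepsilon e^{-\lambda_3ns}.$$

The term $\eta_n$ disappears if we replace $z_n$ on the left by $\tilde z_n\equiv z_n+\sum_{k\ge n}e^{(k+1-n)sB}\eta_k=z_n+\mathcal O(\varepsilon e^{-\lambda_3ns})$. Define $x_n\equiv\langle v,\tilde z_n\rangle$ and $r_n\equiv|\tilde z_n-x_nv|+e^{-\lambda_3ns}$. By Lemma 2.2,

$$|x_{n+1}-e^{-\lambda_1s}x_n|\le C\vartheta(|x_n|+r_n),\qquad r_{n+1}\le e^{-(\lambda_1+3\Delta)s}r_n+C\vartheta(|x_n|+r_n).\tag{2.24}$$

Here $x_0=\zeta(V)+\mathcal O(\varepsilon)$, $r_0\le C$, and $|\zeta_{ns}(Y)-v_1x_n|\le r_n$. By (2.22) and (2.16), the size of $\zeta_u$ is at most $C(|x_n|+r_n)$ for $ns\le u\le(n+1)s$.

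As long as $\varrho_n\equiv r_n/|x_n|\le C\alpha^{-1/8}$, (2.24) implies

$$x_{n+1}=x_ne^{-\lambda_1s+\mathcal O(\vartheta+\vartheta\varrho_n)},\qquad\varrho_{n+1}\le e^{-\Delta s}\varrho_n+C\vartheta.$$

In case (a) this holds initially, so $\varrho_n\le C\alpha^{-1/8}e^{-\Delta ns}+C\alpha^{1/4}$ for all $n$. Summing the errors, and using $\vartheta t\ge\alpha^{1/8}$, proves (a).

The condition $\varrho_n\le\frac12$ also persists, and it would imply $\zeta_t(Y)\ne0$. So in case (b) we have $|x_n|<2r_n$ for all $n$. Then (2.24) gives $r_{n+1}\le e^{-\lambda's}r_n$. ■

Two velocities satisfy the hypothesis of (a), after normalization. The first is $\partial_k\nu R_k$. By (2.17), it has size at most $2$, and its value on $V$ is $(1\mp m_*)v_1+\mathcal O(\varepsilon)\ge c$. Therefore, for $t_\alpha\le t\le t_1$ and $|k|\le C\vartheta\sqrt N$, the function

$$\psi(k,t)\equiv\mu R_kP_t(Y)=k\,e^{-\lambda_1t+\mathcal O(1+\vartheta t)}\tag{2.25}$$

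is strictly increasing in $k$. Moreover, for $t_\alpha\le u\le t$, the path $r\mapsto\mu R_{rk}P_u$ joins $\mu$ to $\mu R_kP_u$ with length at most

$$C|\psi(k,t)|\,e^{(\lambda_1+C\vartheta)(t-u)}.\tag{2.26}$$

Here and below, a segment of negligible length from $\mu$ to $\mu P_u$ is understood.

The second velocity is $\partial_y\mu^y$, which has size at most $C$ by (2.19), and equals $Y\mu$ at $y=0$. For $|b|=1$, the gradient of $(L+\lambda_0)\langle b,Z\rangle$ is $\mathcal O(\varepsilon)$, by (2.9). Reversibility and $\mu(2w_i)=\mu(1-\tau_i^2)$ then give

$$\lambda_0\,\mu(YZ)=-\mu(YLZ)+\mathcal O(\varepsilon)=\beta^{-1}\mu(Q_{\tau'})e_1+\mathcal O(\varepsilon)=(1-m_*^2)e_1+\mathcal O(\varepsilon).$$

By Lemma 2.6(a), it follows that

$$K(t)=v_1^2K(0)\,e^{-\lambda_1t+\mathcal O(\vartheta t)},\qquad t_\alpha\le t\le t_1.\tag{2.27}$$

Now let $\zeta$ be any signed measure of size at most $2$ at $\mu$, and put $b\equiv\zeta_{t_1}(Y)/K(t_1)$. Then $\zeta-bY\mu$ annihilates $Y$ at time $t_1$. Its size is at most $2+C|b|$, and its value on $V$ has modulus at least $c|b|-C$. Part (a) forces $|b|\le C$, and part (b) shows that

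$$(\zeta-bY\mu)P_t\ \text{ has size at most }Ce^{-\lambda't},\qquad0\le t\le t_1.\tag{2.28}$$

We define $\lambda\equiv-K'(t_1)/K(t_1)$. The choice $\zeta(f)=\mu(YLf)$ in (2.28) gives $|K'+\lambda K|\le Ce^{-\lambda't}$. Integrating $K'/K$ over $[t_1/2,t_1]$ and using (2.27), we find $\lambda=\lambda_1+\mathcal O(\vartheta)$. This proves (1.7), and it shows that $\lambda'\ge\lambda+\Delta$. Integrating $(e^{\lambda t}K)'$ over $[t,t_1]$ proves the first formula in (1.9). Comparing it with (2.27) at $t=t_\alpha$ gives the value of $\kappa$.

To prove Gaussian behavior, we first show that no single neuron has much influence on $Y_s$.

**Lemma 2.7.** *Fix $0<\eta<1/10$. With probability tending to one, $|\mu(h_j)|\le2(\ln N)^{2/3}$ for all $j$. Moreover, for all $|k|\le\sqrt N$ and $s\le\ln N$,*

$$\|\nabla Y_s\|_\infty+\|\nabla^2Y_s\|\le Ce^{Cs}N^{\eta-1/2}\tag{2.29}$$

*outside a set of $\mu R_k$-measure at most $e^{-N^\eta}$.*

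**Proof.** Probabilities in this proof are joint in the patterns and the spins, and are restricted to the event of Lemma 2.1. Fix $j$. Let $h_i^j$, $w_i^j$ and $L^j$ refer to the network without neuron $j$.

Run the dynamics from $\xi^1$ for a total time $t$. At prescribed times we may apply $R_k$, or set $S_j$ to a prescribed value. Compare this with the process in which the spins $i\ne j$ use the rates $w_i^j$. The likelihood ratio has second moment at most $\exp\big(t\sup\sum_i(w_i-w_i^j)^2/w_i^j\big)\le e^{Ct}$, as in (2.12). In the comparison process, the spins $i\ne j$ are independent of $\xi_j$. Let $U\in\mathbb R^p$ be any function of their final values and of the $\xi_i$ with $i\ne j$. The inequalities of Hoeffding and Schwarz give

$$\operatorname{Prob}\big(|\langle\xi_j,U\rangle|>x|U|\big)\le Ce^{Ct-cx^2}.\tag{2.30}$$

Take $U=N^{-1}\sum_{i\ne j}\xi_iS_i$, so that $\langle\xi_j,U\rangle=h_j$ and $|U|\le2$. With $t=C\ln N$ and $x=\frac12(\ln N)^{2/3}$, the first claim follows from (2.18) and Markov's inequality.

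Next, let $g_u\equiv e^{uL^j}N^{-1/2}\sum_{i\ne j}S_i$. This function depends neither on $S_j$ nor on $\xi_j$. As in (2.15), it satisfies $|\nabla g_u|\le e^{Cu}$. By the formulas of Duhamel and Taylor,

$$P_sg_0-g_s=\int_0^sdu\,P_{s-u}(L-L^j)g_u,\qquad(L-L^j)g_u=N^{-1/2}S_j\langle\xi_j,U\rangle+\mathcal O(\delta e^{Cu}),$$

where now $U=N^{-1/2}\sum_{i\ne j}\xi_i\tau'(h_i^j)\partial_ig_u$, so that $|U|\le Ce^{Cu}$. Note that $\partial_jY_s=\partial_j(P_sg_0-g_s)+\mathcal O(N^{-1/2})$.

We apply (2.30) with $x=N^{9\eta/10}$ and both values of $S_j$. An initial waiting time $N^{3\eta/2}$ produces the law $\mu$, with the error (2.18). All functions involved are bounded by a power of $N$. Hence, for $u,s\le\ln N$ and spins with law $\mu R_kP_u$, Markov's inequality and a union bound over $j$ give

$$\operatorname{Prob}\big(\|\nabla Y_s\|_\infty>Ce^{Cs}N^{\eta-1/2}\big)\le\exp(-cN^{3\eta/2}).\tag{2.31}$$

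Now consider $G\equiv\nabla^2Y_s$. In (2.14), substitute

$$T_jT_k\tau_i-\tau_i=-2S_jA_{ij}-2S_kA_{ik}+4S_jS_k\partial_j\partial_k\tau_i,\qquad T_kA=A-2S_k\partial_kA.$$

By Lemma 2.4, the last terms in these two expressions contribute matrices of Hilbert–Schmidt norm at most $C\delta|\nabla^3Y_s|$ and $C\delta|G|$, respectively. Let $\Lambda_i$ be the diagonal matrix with entries $-2S_jA_{ij}$. Using (2.10) and (2.15), we obtain for every even $r$

$$(\partial_s-L)G=\sum_i\big(\Lambda_i\,\partial_iG+\partial_iG\,\Lambda_i\big)+E,\qquad\|E\|_r\le C\big(\|G\|_r+\|\nabla Y_s\|_r+\delta e^{Cs}\big).$$

By (2.12), $\sum_i\Lambda_i^2/w_i\le C$.

Bernoulli's inequality gives $y^r-x^r-rx^{r-1}(y-x)\ge\frac r2x^{r-2}(y-x)^2$ for real $x,y$. Sum this over the eigenvalues $x$ of $G$ and $y$ of $T_iG$, weighted by the squared inner products of the eigenvectors. This yields

$$L\operatorname{tr}G^r-r\operatorname{tr}(G^{r-1}LG)\ge2r\sum_iw_i|(\partial_iG)G^{r/2-1}|^2.$$

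On the other hand,

$$2\operatorname{tr}(G^{r-1}\Lambda_i\partial_iG)\le2w_i|(\partial_iG)G^{r/2-1}|^2+(2w_i)^{-1}\operatorname{tr}(G^r\Lambda_i^2).$$

Consequently, with $C$ independent of $r$,

$$(\partial_s-L)\operatorname{tr}G^r\le Cr\operatorname{tr}G^r+C^r\big(\|\nabla Y_s\|_r+\delta e^{Cs}\big)^r.$$

Choose $r$ close to $N^{5\eta/4}$. Since $G=0$ at $s=0$, integration and (2.31) bound the expectation of $\mu R_k(\operatorname{tr}G^r)$ by $(Ce^{Cs}N^{\eta-1/2})^r$. Thus (2.29) fails with joint probability at most $2e^{-r}$.

Finally, apply Markov's inequality in the patterns, and a union bound over a grid of values $(k,s)$ with spacing $e^{-2N^\eta}$. This suffices because all Lipschitz constants in $k$ and $s$ are bounded by powers of $N$. ■

By a diagonal argument, we may assume that the conclusion holds for every rational $\eta$, once $N$ is large.

**Lemma 2.8.** *There is a constant $\gamma_0>0$ such that the following holds, with $s_1\equiv\gamma_0\ln N$ and $\gamma\equiv\lambda_0\gamma_0/8$. Let $S(0)$ have law $\mu$. Let $F=\sum_ly_lY_{u_l}(S(t_l))$ have a bounded number of terms, and let $F_0\equiv\mathbb E[F|S(0)]$. If $|y_l|\le N^\gamma$ and $t_l+u_l\le s_1$, then*

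$$\mathbb E\Big|\mathbb E[e^F|S(0)]-\exp\big(F_0+\tfrac12\mathbb E(F-F_0)^2\big)\Big|=o(\mathbb Ee^F).\tag{2.32}$$

*If also $t_l+u_l\le s_1/2$, then $\ln\mathbb Ee^F=\frac12\mathbb EF^2+o(1)$.*

**Proof.** Take $\eta=1/20$, and choose $\gamma_0\le1/100$ so small that the factors $e^{Cs}$ in (2.15) and (2.29) are at most $N^{1/100}$ for $s\le s_1$. Let $f=f_u\equiv\sum_{t_l>u}y_lY_{u_l+t_l-u}$. Then $|\nabla f|+|\nabla^2f|\le CN^{0.02}$ everywhere. Outside a set of measure $Ce^{-N^\eta}$, we have $\|\nabla f\|_\infty+\|\nabla^2f\|\le CN^{-0.43}$. The identity

$$\partial_j\Gamma(f)=-\tau_j(\partial_jf)^2-\sum_iS_iA_{ij}(\partial_if)^2+4\sum_i(T_jw_i)(\partial_if-S_j\partial_i\partial_jf)\,\partial_i\partial_jf,$$

with $T_jw_i=w_i+\mathcal O(\delta)$ for $i\ne j$, shows that $|\nabla\Gamma(f)|\le CN^{-0.41}$ outside the same set. By (2.20) and Taylor's formula,

$$\mathcal R_u\equiv\sum_iw_i\big(e^{T_if-f}-1-(T_if-f)\big)=\mu(\Gamma(f_u))+\mathcal O(N^{-1/3})$$

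outside a set of measure $e^{-cN^\eta}$. Also $0\le\mathcal R_u\le\exp(CN^{0.02})$ everywhere. Since $2\int du\,\mu(\Gamma(f_u))=\mathbb E(F-F_0)^2$, Markov's inequality gives

$$\int du\,\mathcal R_u(S(u))=\tfrac12\mathbb E(F-F_0)^2+o(1)$$

outside an event of probability $e^{-cN^\eta}$.

The exponential martingale identity reads $\mathbb E[\exp(F-\int du\,\mathcal R_u)|S(0)]=e^{F_0}$, and this gives (2.32). The exceptional event contributes $o(1)$ by the Schwarz inequality, because $\mathcal R_u\ge0$, and because $\mathbb EF^2$ and $\ln\mathbb Ee^{2F}$ are at most $CN^{2\gamma}$.

For the last claim, add $s_1/2$ to all the $t_l$. This changes the law of $F$ negligibly. Now $|\nabla F_0|\le CN^{-\gamma}$ on $\mathcal C$, by (2.16). Thus $\mu(F_0^2)\to0$ and, by (2.20), $\mu(e^{F_0})\to1$. Take expectations in (2.32). ■

Write $\nu\approx\nu'$ if $\|\nu-\nu'\|_{TV}\to0$. By (1.9) and reversibility, $\mu(Y_{s_0}^2)=K(2s_0)$ is of order $e^{-2\lambda s_0}\ge N^{-2\gamma+c}$. For the same reason, $P_t\Phi-e^{-\lambda t}\Phi\to0$ in $L^2(\mu)$ for bounded $t$, and

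$$\sigma\equiv\mu(Y\Phi)=(\kappa K(0))^{1/2}+o(1).$$

By reversibility, $(g\mu)P_t$ has density $P_tg$. Lemma 2.8, applied to $yY(S(s_0))$ and to $x\Phi(S(t))$, therefore gives for bounded $x$ and $t$

$$\mu^yP_{s_0}\approx\mu_x\quad\text{if }y=x\,\mu(Y_{s_0}^2)^{-1/2},\qquad\qquad\mu_xP_t\approx\mu_{xe^{-\lambda t}}.\tag{2.33}$$

The last part of the lemma shows that $(Y,\Phi)$ has an asymptotically Gaussian Laplace transform. Hence $\mu_x(Y^2)$ is bounded, and

$$\mu_x(Y)=\sigma x+o(1),\qquad\|\mu_x-\mu\|_{TV}=\operatorname{erf}(|x|/\sqrt8)+o(1).\tag{2.34}$$

The next lemma converts bounds on size into bounds in total variation. A small loss occurs because the flip rates are not bounded below.

**Lemma 2.9.** *Let $\nu$ be admissible and $s_0\le t\le t_1$. Assume that $|\nu_u(h_j)|\le3(\ln N)^{2/3}$ for all $j$ and all $u\in[t-1,t]$. Then $\|P_1f\|_{\nu_{t-1}}\le N^{o(1)}$ whenever $|f|\le1$.*

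**Proof.** On $\mathcal C'$ we have $|\nabla P_sh_j|\le Ce^{-\lambda_0s/2}$, by (2.16). For $u\in[t-1,t]$, consider the martingale $s\mapsto P_{u-s}h_j(S(s))$, stopped on leaving $\mathcal C'$. Stopping has negligible probability. By (2.20), the initial value is within $1$ of $\nu_u(h_j)$, except with probability $e^{-N^c}$. The jumps and the predictable quadratic variation are bounded by $C$, so the total increment has bounded exponential moments of every order. Therefore, for every fixed $\eta>0$,

$$\nu_u\big(\min\nolimits_iw_i<N^{-\eta}\big)\le N^{-10}.$$

Let $a_n(s)\equiv\nu_{t-s}(|\nabla^nP_sf|^2)$. Then (2.13) gives $a_n'\le-N^{-\eta}a_{n+1}+C\sum_{k\le n}a_k+1$ on $[0,1]$, for $n\le2$.

The case $n=0$ gives $\int_0^1a_1\le CN^\eta$. The case $n=1$ then gives $a_1\le CN^\eta$ on $[\frac12,1]$ and $\int_{1/2}^1a_2\le CN^{2\eta}$. The case $n=2$ gives $a_2(1)\le CN^{2\eta}$. ■

We can now replace a general initial measure by a member of the family $\mu R_k$.

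**Lemma 2.10.** *Suppose that a piecewise smooth path of admissible measures, of length at most $\ell\le C\vartheta\sqrt N$, joins $\mu$ to $\nu$. Let $t_\alpha\le t\le t_1$. Then $\psi(k,t)=\nu_t(Y)$ for some $|k|\le C\ell$, and*

$$|(\nu-\mu R_k)(V)|\le C\alpha^{1/8}\ell,\qquad|\psi(k,u)-\nu_u(Y)|\le C\ell e^{-\lambda'u}\quad(0\le u\le t).\tag{2.35}$$

*If in addition $t\ge s_0$, $\ell e^{-\lambda't}\le N^{-c_\alpha}$, and $\nu_t(Y)$ stays bounded, then $\nu_t\approx\mu R_kP_t$.*

**Proof.** Let $\nu^r$, $0\le r\le1$, be the path, with velocity of size at most $\ell(r)$. Define $\Psi(r,k)\equiv\nu^rR_kP_t(Y)$. By (2.17), $\partial_r\nu^rR_k$ also has size at most $\ell(r)$. For a large constant $C_1$, the two vectors $(\partial_r\pm C_1\ell(r)\partial_k)\nu^rR_k$ satisfy the hypothesis of Lemma 2.6(a) after normalization, with opposite signs. Hence $\partial_k\Psi>0$ and $|\partial_r\Psi|\le C_1\ell(r)\partial_k\Psi$.

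The level set of $\Psi$ through $(1,0)$ is therefore the graph of a function $k(r)$ on $[0,1]$, with $|k'(r)|\le C_1\ell(r)$. Set $k\equiv k(0)$. The path $\nu^rR_{k(r)}$ joins $\mu R_k$ to $\nu$. Its velocity $\zeta$ has size at most $C\ell(r)$, and $\zeta_t(Y)=0$. By Lemma 2.6, $|\zeta(V)|\le C\alpha^{1/8}\ell(r)$, and $\zeta_u$ has size at most $C\ell(r)e^{-\lambda'u}$. Integration over $r$ proves (2.35).

Under the additional hypotheses, this bound and (2.26) show that each $\nu^rR_{k(r)}P_u$, with $u\in[t-1,t]$, is joined to $\mu$ by a path of bounded length. Since $h_j$ is linear with $|\nabla h_j|\le1$, its mean under these measures is within a bounded distance of $\mu(h_j)$. Lemmas 2.7 and 2.9 now give

$$|\zeta_t(f)|=|\zeta_{t-1}(P_1f)|\le\ell(r)e^{-\lambda't}N^{o(1)}$$

for $|f|\le1$. Integrate over $r$. ■

The last ingredient is the exact exponent in (2.25).

**Lemma 2.11.** *If $1\le|k|\le C\vartheta\sqrt N$ and $c\ln N\le t\le C\ln N$, then $\psi(k,t)=k\,e^{-\lambda t}N^{o(1)}$.*

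**Proof.** We treat $k>0$; the other case is the same. Fix a small $\eta>0$ and a large $s\ge t_\alpha$. Let $g(s)$ be the right derivative of $\psi(\cdot,s)$ at $0$. By Lemma 2.6(a), $e^{-\lambda's}\le Ce^{-\Delta s}g(s)$. Thus (2.28) and (1.9) give

$$g(s+1)/g(s)=e^{-\lambda}+\mathcal O_\alpha(e^{-\Delta s}).$$

By (2.17) and Lemma 2.7, $|\partial_k^2\psi(k,s)|\le Ce^{Cs}N^{\eta-1/2}$. Hence $\psi(k,s)=k(g(s)+o(1))$ for $k\le CN^{1/2-2\eta}$.

For such $k$, apply Lemma 2.10 to $\nu=\mu R_kP_1$ at time $t-1$, with $\ell\le Ck$. We obtain $k'>0$ with

$$\psi(k',t-1)=\psi(k,t),\qquad|\psi(k',s)-\psi(k,s+1)|\le Cke^{-\lambda's}.$$

Therefore $k'/k=e^{-\lambda}+\mathcal O_\alpha(e^{-\Delta s})+o(1)$. Repeat this step until the time lies in $[s,s+1)$. The first argument stays above a negative power of $N$, and we get

$$\ln\big(\psi(k,t)/k\big)=-\lambda t+\mathcal O_\alpha(e^{-\Delta s}t)+o(t).$$

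Since $s$ is arbitrary, the claim follows for these $k$.

For larger $k$, apply Lemma 2.10 to $\nu=\mu R_kP_u$ at time $t-u$, where $u\equiv4\eta\lambda_0^{-1}\ln N$. By (2.16), $\ell\le CkN^{-2\eta}$. So $\psi(k,t)=\psi(k',t-u)$ with $k'\le CkN^{-2\eta}$. At the time $u'\equiv2u/\Delta$, (2.25) and (2.35) give $\psi(k',u')\ge\frac12\psi(k,u+u')$. Hence $k'\ge kN^{-C_\alpha\eta}$. The first case applies to $k'$, and $\eta$ is arbitrary. ■

**Proof of Theorem 1.1.** Let $S\in\mathcal C$, and write $\pi_t\equiv P_t(S,\cdot)$ and $x(t)\equiv\pi_t(Y)/\sigma$. Define $t_0$ by $e^{-\lambda_0t_0}=\vartheta$. By (2.16) and (2.17), the path $\mu R^S_rP_{t_0}$ joins $\mu$ to $\pi_{t_0}$ with length at most $C\vartheta\sqrt N$. Its measures are admissible: the bound on $d$ follows from (2.8), the bound on the mean of $m$ from the length, and (2.19) is inherited from $\mu$.

We first show that

$$\pi_t\approx\mu_{x(t)}\qquad\text{if }t_N\le t\le t_1\text{ and }x(t)\text{ stays bounded}.\tag{2.36}$$

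Since $\lambda'\ge\lambda+\Delta$, we have $\sqrt Ne^{-\lambda't_N}\le N^{-c_\alpha}$. Lemma 2.10 gives $\pi_t\approx\mu R_kP_{t-t_0}$, with equal means of $Y$.

By (2.26), the measure $\mu R_kP_{t-t_0-s_0}$ is joined to $\mu$ by a path whose length is at most a bounded multiple of $e^{(\lambda_1+C\vartheta)s_0}$. A second application of Lemma 2.10, at time $s_0$, gives

$$\pi_t\approx\mu R_{k'}P_{s_0},\qquad\psi(k',s_0)=\pi_t(Y).$$

The variance of $Y$ is bounded under all the measures in (2.33), so these relations extend to the means of $Y$. By (2.34) and continuity, there is $x'=x(t)+o(1)$ such that the corresponding $y$ satisfies $\mu^yP_{s_0}(Y)=\pi_t(Y)$. The path $r\mapsto\mu^{ry}$ has length at most $C|y|$, which is a bounded multiple of $e^{\lambda s_0}$. A third application of Lemma 2.10 gives $\mu^yP_{s_0}\approx\mu R_{k'}P_{s_0}$. The number $k'$ is the same as before, because $\psi$ is strictly increasing. Now (2.36) follows from (2.33).

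Let $t_S$ be the first time $t\ge t_N$ at which $|x(t)|\le1$. By (2.18), $t_S\le C\ln N$. Define

$$x_S\equiv e^{\lambda t_S}x(t_S).$$

For $t\ge t_S$ with $t-t_S$ bounded, (a) and (b) follow from (2.36), (2.33) and (2.34). They extend to all later times in (1.8), since $\|\pi_t-\mu\|_{TV}$ is nonincreasing up to a negligible term.

Consider now $t_N\le t<t_S$. If $x(t)$ is bounded, then (2.36) and (2.33) give $x(t+u)=e^{-\lambda u}x(t)+o(1)$ for bounded $u$. Thus $t_S-t$ is bounded and $x(t)=x_Se^{-\lambda t}+o(1)$, which proves (a) and (b) in this case.

If instead $|x(t)|\to\infty$, then $|x(\cdot)|$ passes through every fixed level above $1$ between $t$ and $t_S$. The previous case shows that $|x_S|e^{-\lambda t}\to\infty$. Moreover, $\|\pi_t-\mu\|_{TV}\to1$ by Chebyshev's inequality for $Y$. These arguments apply along any sequence of pairs $(S,t)$, so (a) and (b) hold uniformly.

To prove (c), use Lemma 2.10 to write $\sigma x(t_S)=\psi(k,t_S-t_0)$ with $|k|\le C\vartheta\sqrt N$. Lemma 2.11 and the monotonicity of $\psi$ give $|x_S|\le N^{1/2+o(1)}$. It remains to show that $\pm k\ge c\vartheta\sqrt N$ when $\pm(m_1(S)-m_*)\ge q$.

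Fix a small constant $r>0$, and let $u\le C$ be the time at which $\varphi(u)=m_*\pm r$. If $\rho$ and $\alpha$ are small enough, (2.6) gives $m(S(u))=(m_*\pm r)e_1+\mathcal O(r^2)$. Integrate the second line of (2.5) from $u$ to $t_0$, bounding $d$ by (2.7). The result is

$$\pi_{t_0}(m)-\mu(m)=\vartheta e^{\lambda_0u}\big(\pm re_1+\mathcal O(r^2)\big)+\mathcal O(\varepsilon^2).$$

Hence $\pm(\pi_{t_0}-\mu)(V)\ge c\vartheta\sqrt N$. By the first bound in (2.35), the same holds for $\pm(\mu R_k-\mu)(V)$, with a smaller $c$. Since $(\mu R_k-\mu)(V)$ lies between $ck$ and $Ck$, the assertion follows. ■

**Proof of Proposition 1.2.** Part (c) was proved after (2.28). Part (a) follows from the last claim of Lemma 2.8, because the covariance of $\Phi$ at time difference $t$ is $K(2s_0+t)/K(2s_0)$.

For (b), the signed measure $f\mu$ has size at most $C$, by (2.19). Apply (2.28) at time $s_0-1$ to the test function $P_1f$, and use Lemma 2.9. Since $\mu(YP_{s_0}f)=\mu(fY_{s_0})=0$, we obtain

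$$\mu(fP_{s_0}f)\le N^{o(1)}e^{-\lambda's_0}.$$

We may set $f=0$ outside $\mathcal C$. Then $t\mapsto\mu(fP_tf)$ is log-convex, because $P_t$ is a self-adjoint semigroup on $L^2(\omega)$. Interpolating between $t=0$ and $t=s_0=\gamma\ln N$ proves (b). ■
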